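\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Xin}{\Xcal_{\mathrm{in}}}
\newcommand{\Xvin}{X_{\mathrm{in}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ebf}{\mathbf{e}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{ex}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title{Robustness, exclusion dependence and error detecting codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{robustness, conditional independence, stability, Markov kernels, codes}

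\begin{document}

\begin{abstract}
  In the model of Rauh and Ay, a system with $n$ inputs and one output is robust if specified knockouts of inputs leave
  the behaviour of the output exactly unchanged.  We ask whether a system that is only slightly affected by the
  knockouts is close to a robust one.  Let $E$ be the total information about the output that is lost in the knockouts,
  and let $\Delta$ be the total variation distance from the set of robust distributions.  For every robustness
  specification and all finite alphabets we prove that $\Delta^{4}\le C E\ln(1+\alpha\Delta)$.  Here $C$ is an absolute
  constant, and $\alpha$ is the largest number of states that a robust system can distinguish.

  For $n\ge2$ binary inputs, single knockouts and at least $n$ output states, the inequality is best possible at every
  scale of~$\Delta$, up to the value of~$C$.  For a fixed specification, the best exponent in $\Delta=O(E^{\theta})$ is
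  $\theta=1/3$, unless the graph of the specification is a disjoint union of cliques.

  If any $k$ out of $n$ binary inputs are to suffice, where $1\le k<n$, then there is a transition at $k=n/2$.  For
  unrestricted outputs, the size of $E$ below which $\Delta$ must be small has order $1$, $1/\ln n$ or $1/n$, according
  as $k/n$ stays below $1/2$ by a fixed margin, $k=\lceil n/2\rceil$, or $k/n$ stays above $1/2$ by a fixed margin.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose that an output $X_{0}$ is generated at random from inputs $X_{1},\dots,X_{n}$, some of which may be knocked out.
There are two ways of saying that such a system tolerates a given list of knockouts:
\begin{enumerate}
\item The knockouts destroy little information about the output.  This is the viewpoint of Ay and
  Krakauer~\cite{AyKrakauer}, who speak of small \emph{exclusion dependence}.
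\item The knockouts have no effect at all, in any input state that occurs.  This is the definition of Rauh and
  Ay~\cite{RauhAy}.
\end{enumerate}
The first condition is the one that can be expected of a real system.  The second has a structure theory: the input
states that occur fall into well separated blocks, and the output depends only on the block.  In this paper we ask
whether the structure theory says anything about the first condition.  Is a system with small exclusion dependence close
to an exactly robust one?

It is not enough to adjust the map from inputs to output.  If all input states occur and any one input may fail, then an
exactly robust output is independent of the input.  So we must find a set of input states of small probability whose
removal breaks the state space into blocks on which the behaviour is nearly constant.

Let $E$ be the sum of the conditional mutual informations lost in the specified knockouts, and let $\Delta$ be the total
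variation distance of the joint distribution from the robust ones.  Our main result is
\begin{equation}
  \label{eq:main}
  \Delta^{4}\le 10^{10}\,E\,\ln(1+\alpha\Delta),
\end{equation}
where $\alpha$ is the largest possible number of blocks.  The number of inputs, the list of knockouts and the input
alphabets enter the factor next to $E$ only through~$\alpha$, and the output alphabet does not enter at all.  The number
$\alpha$ is studied in~\cite{RauhAy} as a measure of how much a robust system can do.  When any $k$ inputs are to
suffice, it is the size of an optimal error detecting code.  By~\eqref{eq:main} the same number controls the stability of
the model.  Thus $\Delta=O((\alpha E)^{1/3})$, and for $\Delta>1/\alpha$ a fourth root takes over, with a factor that is
only logarithmic in~$\alpha$.  For binary inputs, single knockouts and at least $n$ output states, both regimes and the
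crossover between them are attained.

Section~\ref{sec:setting} fixes the notation.  Section~\ref{sec:gauss} produces blocks by adding Gaussian noise, and
Section~\ref{sec:blocks} combines this with a clustering of the input states to prove~\eqref{eq:main}.  It follows that a
sufficiently small loss under \emph{random} knockouts forces a system to be close to one that withstands \emph{every}
knockout of a given size.  Section~\ref{sec:cubes} constructs systems that are hard to make robust, and determines when
the exponent $1/3$ is optimal.  Section~\ref{sec:k} treats binary inputs of which any $k$ are to suffice.  There we prove
matching bounds in three ranges of $k$ and exhibit the transition at $k=n/2$.

For a single conditional independence statement, our question is answered by Pinsker's inequality, with exponent~$1/2$.
For several statements, the inequality of {\L}ojasiewicz gives some exponent and some constant for each fixed model.  For
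two inputs, either of which may fail, robustness is the premise of the intersection axiom, also called double
Markovity.  Its exact solutions were described by Fink~\cite{Fink}.  Kenig~\cite{Kenig} showed that the information in the
conclusion of this axiom is not bounded by any multiple of the information in its premise, even for positive
distributions.  We know of no earlier stability bound in terms of~$\alpha$.  Our tools are adapted from the theory of
metric decompositions.  They are correlated sampling~\cite{KleinbergTardos,AngelSpinka}, random partitions of Euclidean
space~\cite{CCGGP,KORW} and region growing~\cite{LeightonRao,GVY}.  A decomposition governed by a quadratic energy appears
in~\cite{AALO}, and the hypercube is a standard obstruction in that theory.

\section{Robustness and exclusion dependence}
\label{sec:setting}

For $i=0,\dots,n$ let $X_{i}$ take values in a finite set $\Xcal_{i}$ with $d_{i}\ge2$ elements.  Put
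$\Xvin=(X_{1},\dots,X_{n})$ and $\Xin=\Xcal_{1}\times\dots\times\Xcal_{n}$.  We write a joint distribution as
$p=\mu\kappa$, where $\mu$ is the distribution of $\Xvin$ and $\kappa(x)$ is the distribution of $X_{0}$ given $\Xvin=x$,
chosen arbitrarily if $\mu(x)=0$.  We denote by $\|P-Q\|=\frac12\sum_{a}|P(a)-Q(a)|$ the total variation distance, by
$D(P\|Q)$ the Kullback--Leibler divergence, and by $|v|$ the Euclidean norm.  Information is measured in nats unless stated
otherwise.

We recall the notions of~\cite{RauhAy}.  A \emph{cylinder set} has the form $\{x\in\Xin:x|_{R}=x_{R}\}$, where
$R\subseteq[n]$ is thought of as the set of surviving inputs.  A \emph{robustness specification} $\Rcal$ is a family of
cylinder sets.  Its graph $G$ has vertex set $\Xin$, and two distinct states are adjacent if some member of $\Rcal$ contains
both.  The \emph{blocks} of a set $\Scal\subseteq\Xin$ are the connected components of the subgraph induced by~$\Scal$.  The
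distribution $p$ is \emph{$\Rcal$-robust} if $X_{0}$ is independent of $\Xvin$ given $\Xvin\in C$, for each $C\in\Rcal$.
Equivalently, $\kappa$ is constant on each block of the support of~$\mu$ \cite[Proposition~2]{RauhAy}.  Let $\Pcal_{\Rcal}$
be the compact set of these distributions, and let
\[
  \Delta=\Delta(p)=\min_{q\in\Pcal_{\Rcal}}\|p-q\|.
\]
The largest number of blocks of a subset of $\Xin$ is denoted by~$\alpha$.  It equals the independence number of~$G$.

\begin{defi}
  A family $w$ of weights $w_{C}\ge0$, indexed by all cylinder sets, \emph{covers} $\Rcal$ if
  $\sum_{C\ni x,y}w_{C}\ge1$ for every edge $xy$ of~$G$.  The \emph{exclusion dependence} of $p=\mu\kappa$ is
  \begin{equation}
    \label{eq:E}
    E=E_{w}(p)=\sum_{C}w_{C}\,\min_{Q}\sum_{x\in C}\mu(x)\,D(\kappa(x)\|Q).
  \end{equation}
\end{defi}

The minimum is attained at the distribution $\kappa_{C}$ of $X_{0}$ given $\Xvin\in C$ (arbitrary if $\mu(C)=0$), and its
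value is $\mu(C)\,I(X_{0};\Xvin\mid\Xvin\in C)$.  If the behaviour after a knockout is prescribed separately, as by the
functional modalities of~\cite{RauhAy}, then inserting it for $Q$ can only increase~$E$.  All our upper bounds on $\Delta$
therefore hold for that version as well.

\begin{ex}
  \label{ex:weights}
  (1) The \emph{unit weights}, $w_{C}=1$ for $C\in\Rcal$ and $w_{C}=0$ otherwise, cover~$\Rcal$.  For these weights $E=0$ if
  and only if $p$ is robust.

  (2) The specification $\Rcal_{k}$ of \emph{$k$-robustness} consists of all cylinder sets with $|R|\ge k$.  Two states
  are adjacent if their Hamming distance is at most $n-k$.  So $\alpha$ is the largest size of a code with minimum distance
  at least $n-k+1$.  It suffices to put weight one on the cylinder sets with $|R|=k$, which gives
  \[
    E_{k}(p)=\sum_{|R|=k}I(X_{0};X_{[n]\setminus R}\mid X_{R}).
  \]
  We write $\Delta_{k}$ for the distance from $\Pcal_{\Rcal_{k}}$.
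\end{ex}

\begin{rem}
  The divergence $\min_{q\in\Pcal_{\Rcal}}D(p\|q)$ cannot take the place of~$\Delta$.  If $G$ is connected and $\mu$ is
  positive, then it equals $I(X_{0};\Xvin)$.  This does not tend to zero when $p$ approaches a robust distribution with an
  informative output.
\end{rem}

Until the end of Section~\ref{sec:blocks} we fix $\Rcal$, covering weights $w$ and a distribution~$p$.  Taking square roots
coordinatewise, define the vectors $\phi(x)=\sqrt{\kappa(x)}$ and $\phi_{C}=\sqrt{\kappa_{C}}$ in $\Rb^{d_{0}}$, and put
\[
  e(x)=\Big(\sum_{C\ni x}w_{C}\,|\phi_{C}-\phi(x)|^{2}\Big)^{1/2}.
\]
We use the standard inequalities $\|P-Q\|\le|\sqrt P-\sqrt Q|$ and $|\sqrt P-\sqrt Q|^{2}\le D(P\|Q)$.  The second gives
\begin{equation}
  \label{eq:energy}
  \sum_{x}\mu(x)e(x)^{2}\le E,\qquad\text{and hence}\qquad\sum_{x}\mu(x)e(x)\le\sqrt E.
\end{equation}
To handle all knockouts at a state $x$ at once, we attach to $x$ the ellipsoid
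\[
  \Kcal_{x}=\Big\{\phi(x)+\sum_{C\ni x}a_{C}\sqrt{w_{C}}\,(\phi_{C}-\phi(x))\;:\;\sum_{C\ni x}a_{C}^{2}\le1\Big\}.
\]
By the Cauchy--Schwarz inequality it lies in the ball of radius $e(x)$ around~$\phi(x)$.

\begin{lemma}
  \label{lem:ellipsoid}
  If $x$ and $y$ are adjacent, then $\Kcal_{x}\cap\Kcal_{y}\ne\emptyset$.  In particular,
  $|\phi(x)-\phi(y)|\le e(x)+e(y)$.
\end{lemma}
\begin{proof}
  Let $W=\sum_{C\ni x,y}w_{C}\ge1$.  Put $a_{C}=\sqrt{w_{C}}/W$ if $C$ contains both states, and $a_{C}=0$ otherwise.  Then
  $\sum a_{C}^{2}=1/W\le1$, so $\sum_{C\ni x,y}w_{C}\phi_{C}/W$ belongs to both ellipsoids.
\end{proof}

\begin{lemma}
  \label{lem:rounding}
  If $\psi:\Scal\to\Rb^{d_{0}}$ is constant on each block of $\Scal\subseteq\Xin$, then
  \[
    \Delta\le1-\mu(\Scal)+2\sum_{x\in\Scal}\mu(x)\,|\phi(x)-\psi(x)|.
  \]
\end{lemma}
\begin{proof}
  We may assume $\mu(\Scal)>0$.  In each block choose a state $x^{*}$ that minimizes $|\phi-\psi|$, and put
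  $\kappa'=\kappa(x^{*})$ on this block.  Outside $\Scal$ put $\kappa'=\kappa$.  For $x\in\Scal$ we have
  $\|\kappa(x)-\kappa'(x)\|\le|\phi(x)-\phi(x^{*})|\le2|\phi(x)-\psi(x)|$.  The distribution $q=\mu(\,\cdot\mid\Scal)\kappa'$
  is robust, and $\|\mu\kappa'-q\|=1-\mu(\Scal)$.  Now use the triangle inequality.
\end{proof}

\section{Robustness and Gaussian noise}
\label{sec:gauss}

The next lemma adds noise to all the vectors $\phi(x)$ in such a way that the result is constant on the blocks of a large
random set.  The coupling is rejection sampling from a common sequence of points, as in~\cite{AngelSpinka}.

\begin{lemma}
  \label{lem:gauss}
  For every $\sigma>0$ there are a random set $\Scal\subseteq\Xin$ and a random map $Z:\Xin\to\Rb^{d_{0}}$ with the following
  properties:
  \begin{enumerate}
  \item $Z$ is constant on each block of~$\Scal$.
  \item For each $x$, the vector $(Z(x)-\phi(x))/\sigma$ is standard normal.
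  \item For each $x$, $\Pr(x\notin\Scal)\le2e(x)/\sigma$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $f_{v}$ be the normal density with mean $v$ and covariance $\sigma^{2}$ times the identity.  Put
  $\overline f_{x}=\max_{v\in\Kcal_{x}}f_{v}$ and $\underline f_{x}=\min_{v\in\Kcal_{x}}f_{v}$.  The region
  $\{(z,t):0<t<\max_{x}\overline f_{x}(z)\}$ has finite volume.  Draw independent uniform points
  $(z_{1},t_{1}),(z_{2},t_{2}),\dots$ from it.  For $v\in\bigcup_{x}\Kcal_{x}$ let $\zeta(v)=z_{j}$, where $j$ is the first
  index with $t_{j}<f_{v}(z_{j})$.  Then $\zeta(v)$ has density $f_{v}$, so $Z(x)=\zeta(\phi(x))$ satisfies~(2).

  Let $x\in\Scal$ if the first point below the graph of $\overline f_{x}$ also lies below the graph of $\underline f_{x}$.  In
  this case $\zeta$ equals $Z(x)$ on all of $\Kcal_{x}$.  Hence (1) follows from Lemma~\ref{lem:ellipsoid}.

  For (3), note that $\Pr(x\in\Scal)=\int\underline f_{x}\big/\int\overline f_{x}$.  Put $\tau=e(x)/\sigma$.  If
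  $z=\phi(x)+\sigma g$ and $v=\phi(x)+\sigma u\in\Kcal_{x}$, then $|u|\le\tau$ and
  $f_{v}(z)/f_{\phi(x)}(z)=\exp(\langle u,g\rangle-|u|^{2}/2)$.  The maximum of $|\langle u,g\rangle|$ over these $u$ is
  \[
    h(g)=\frac1\sigma\Big(\sum_{C\ni x}w_{C}\,\langle\phi_{C}-\phi(x),g\rangle^{2}\Big)^{1/2}.
  \]
  This function is $\tau$-Lipschitz.  For standard normal $g$ we have $\Eb h(g)^{2}=\tau^{2}$, so $\Eb h(g)\le\tau$.  By
  Jensen's inequality and Gaussian concentration \cite[Theorem~5.5]{BLM}, respectively,
  \[
    \int\underline f_{x}\ge\Eb\exp(-h-\tau^{2}/2)\ge\exp(-\tau-\tau^{2}/2),
  \]
  \[
    \int\overline f_{x}\le\Eb\exp(h)\le\exp(\Eb h+\tau^{2}/2)\le\exp(\tau+\tau^{2}/2).
  \]
  Therefore $\Pr(x\in\Scal)\ge\exp(-2\tau-\tau^{2})\ge1-2\tau$.
\end{proof}

This already gives a bound when the output has few states or the input has small entropy.

\begin{prop}
  \label{prop:first}
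  $\Delta^{4}\le256\,E\,\min\{d_{0},\,2H(\Xvin)\}$.
\end{prop}
\begin{proof}
  Let $\Phi=\phi(\Xvin)$, and let $g$ be an independent standard normal vector.  Suppose that for each $\sigma>0$ there is
  a map $F$ with $\Eb|F(\Phi+\sigma g)-\Phi|^{2}\le M\sigma^{2}$.  Apply Lemma~\ref{lem:rounding} to the set $\Scal$ of
  Lemma~\ref{lem:gauss} and to $\psi=F\circ Z$, and take expectations.  With~\eqref{eq:energy} this gives
  $\Delta\le2\sqrt E/\sigma+2\sigma\sqrt M$.  Optimizing $\sigma$ yields $\Delta^{4}\le256EM$.

  The identity map shows that $M=d_{0}$ is admissible.  Next, let $m(s)$ be the least mean square error in estimating $\Phi$
  from $\Phi+s^{-1/2}g$.  This function is non-increasing, and
  $I(\Phi;\Phi+s^{-1/2}g)=\frac12\int_{0}^{s}m(t)\,dt$ by~\cite{GSV}.  The left side is at most $H(\Xvin)$.  Hence
  $m(\sigma^{-2})\le2H(\Xvin)\sigma^{2}$, and $M=2H(\Xvin)$ is admissible too.
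\end{proof}

\section{Robustness and the number of blocks}
\label{sec:blocks}

Both $d_{0}$ and $H(\Xvin)$ may be arbitrarily large while $\alpha$ stays bounded.  To bring in $\alpha$, we first cut the
input space into clusters, each of which shows at most $1+\alpha\delta$ different behaviours at a resolution of
order~$\delta$.  We use region growing in a metric that ignores short steps, with a volume that is quadratic in~$e$.

\begin{lemma}
  \label{lem:cluster}
  Let $\delta>0$ and $\lambda=\ln(1+\alpha\delta)$, and assume that $\lambda E\le\delta^{4}$.  Then there is a family of
  disjoint subsets of $\Xin$, called clusters, with the following properties:
  \begin{enumerate}
  \item No edge of $G$ joins two different clusters.
  \item The union of the clusters has probability at least $1-2\delta$.
  \item For each cluster $\Ycal$ there is a set $T\subset\Rb^{d_{0}}$ of at most $1+\alpha\delta$ points such that $\phi(x)$
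    is within distance $48\delta+2e(x)$ of $T$ for all $x\in\Ycal$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \emph{Reduction to $\alpha$ states.}  Order $\Xin$ so that $e$ is non-decreasing.  Go through the states in this order,
  and put a state into the set $I$ if none of its earlier neighbours is in~$I$.  Then $I$ is independent, so $|I|\le\alpha$.
  Let $\pi(x)=x$ for $x\in I$, and otherwise let $\pi(x)$ be an earlier neighbour of $x$ in~$I$.  Put
  \[
    N_{x}=\{\pi(y):\text{$y=x$, or $y$ is an earlier neighbour of $x$}\}\subseteq I.
  \]
  By Lemma~\ref{lem:ellipsoid} we have $|\phi(x)-\phi(\pi(x))|\le2e(x)$, and all points of $\phi(N_{x})$ are within $4e(x)$
  of~$\phi(x)$.  Thus
  \begin{equation}
    \label{eq:diam}
    |\phi(z)-\phi(z')|\le8e(x)\qquad\text{for }z,z'\in N_{x}.
  \end{equation}
  Moreover, $N_{x}\cap N_{y}\neq\emptyset$ whenever $x$ and $y$ are adjacent.  Define $\ell(x)=e(x)$ if $e(x)>\delta^{2}$, and
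  $\ell(x)=0$ otherwise.

  \emph{Construction of the clusters.}  Start with $U=I$, and repeat the following round until $U$ is empty.  Call $x$
  \emph{active} if $N_{x}\subseteq U$.  Form a multigraph on $U$ by joining, for each active $x$, any two elements of
  $N_{x}$ by an edge of length~$\ell(x)$.  Pick $z_{1}\in U$, and list its connected component as $z_{1},\dots,z_{M}$ in order
  of the distances $0=t_{1}\le\dots\le t_{M}$ from~$z_{1}$.  Let $A_{j}$ be the set of active $x$ for which $N_{x}$ meets
  $\{z_{1},\dots,z_{j}\}$, and put
  \[
    c_{j}=\mu\big\{x\in A_{j}:N_{x}\not\subseteq\{z_{1},\dots,z_{j}\}\big\},\qquad
    V_{j}=\frac j\alpha+\frac{\lambda}{\delta^{4}}\sum_{x\in A_{j}}\mu(x)e(x)^{2}.
  \]
  Let $J$ be the first index with $c_{J}\le\delta V_{J}$.  It exists because $c_{M}=0$.  The cluster of this round is
  $\Ycal=\{x:N_{x}\subseteq\{z_{1},\dots,z_{J}\}\}$.  Discard the states in $A_{J}\setminus\Ycal$, and remove
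  $z_{1},\dots,z_{J}$ from~$U$.

  States in different clusters have disjoint sets $N_{x}$, which proves~(1).  Each state belongs to $A_{J}$ in exactly one
  round.  By~\eqref{eq:energy}, the numbers $V_{J}$ of all rounds therefore add up to at most~$2$.  The discarded states have
  total probability $\sum c_{J}\le2\delta$, which proves~(2).

  \emph{The radius of a cluster.}  We claim that $t_{J}\le4\delta$ in each round.  Put $s_{i}=t_{i+1}-t_{i}$.  Let
  $x\in A_{j}$, and let $z_{a}$ and $z_{b}$ be the first and the last element of~$N_{x}$.  Then $x$ contributes to $c_{i}$
  exactly for $a\le i<b$, and the corresponding $s_{i}$ add up to $t_{b}-t_{a}\le\ell(x)$.  Hence, for $j<J$,
  \[
    \sum_{i\le j}c_{i}s_{i}(s_{i}+\delta^{2})\le\sum_{x\in A_{j}}\mu(x)\,\ell(x)(\ell(x)+\delta^{2})
    \le2\sum_{x\in A_{j}}\mu(x)e(x)^{2}.
  \]
  So the increasing sequence
  \[
    W_{0}=0,\qquad W_{j}=\sum_{i\le j}\Big(\frac1\alpha+\frac{\lambda}{2\delta^{4}}\,c_{i}s_{i}(s_{i}+\delta^{2})\Big)
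  \]
  satisfies $W_{j}\le V_{j}\le2$, and thus $c_{j}>\delta W_{j}$, for $1\le j<J$.  Using the inequality of arithmetic and
  geometric means and then $\lambda\le\alpha\delta$, we obtain
  \begin{align*}
    W_{j}-W_{j-1}&\ge\frac1\alpha+\frac{\lambda W_{j}s_{j}^{2}}{2\delta^{3}}+\frac{\lambda W_{j}s_{j}}{2\delta}\\
    &\ge s_{j}\sqrt{\frac{2\lambda W_{j}}{\alpha\delta^{3}}}+\frac{\lambda W_{j}s_{j}}{2\delta}
    \;\ge\;\frac{\lambda s_{j}}{2\delta}\Big(\frac{\sqrt{2W_{j}}}{\alpha\delta}+W_{j}\Big).
  \end{align*}
  The last bracket is an increasing function of $W_{j}$, so
  \[
    t_{J}=\sum_{j<J}s_{j}\le\frac{2\delta}{\lambda}\int_{0}^{2}\frac{dv}{\sqrt{2v}/(\alpha\delta)+v}
    =\frac{2\delta}{\lambda}\cdot2\ln(1+\alpha\delta)=4\delta.
  \]

  \emph{The set $T$.}  Take a tree of shortest paths from $z_{1}$ that spans $z_{1},\dots,z_{M}$.  By~\eqref{eq:diam}, the
  increment of $\phi$ along an edge of length $\ell>0$ has norm at most $8\ell$, and along an edge of length zero it has
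  norm at most~$8\delta^{2}$.  Let $\tilde\phi(z_{j})$ be $\phi(z_{1})$ plus the increments along the edges of length zero on
  the tree path from $z_{1}$ to~$z_{j}$.  Then $|\phi(z_{j})-\tilde\phi(z_{j})|\le8t_{j}\le32\delta$ for $j\le J$.  A walk that
  traverses each edge of the tree twice gives a polygonal curve of length at most $16\alpha\delta^{2}$ through all the
  points~$\tilde\phi(z_{j})$.  Let $T$ consist of the points at arc length $0,16\delta,32\delta,\dots$ on this curve.  Then
  $|T|\le1+\alpha\delta$, and $\phi(z_{j})$ is within $48\delta$ of $T$ for $j\le J$.  Since
  $\pi(x)\in\{z_{1},\dots,z_{J}\}$ for $x\in\Ycal$, this proves~(3).
\end{proof}

\begin{thm}
  \label{thm:main}
  For every robustness specification, all weights that cover it and every joint distribution,
  \[
    \Delta^{4}\le10^{10}\,E\,\ln(1+\alpha\Delta).
  \]
  In particular, $\Delta^{3}\le10^{10}\alpha E$.
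\end{thm}
\begin{proof}
  Assume $\Delta>0$, and put $\delta=\Delta/311$ and $\lambda=\ln(1+\alpha\delta)$.  Since $311^{4}<10^{10}$, it suffices to
  show that $\lambda E>\delta^{4}$.  Suppose instead that $\lambda E\le\delta^{4}$.  As
  $\lambda\ge\ln(1+\delta)\ge\delta^{2}$, we then have $\sqrt E\le\delta$.

  Take the clusters of Lemma~\ref{lem:cluster}, and take $\Scal$ and $Z$ from Lemma~\ref{lem:gauss} with
  $\sigma=\delta/\sqrt\lambda$.  For $x$ in a cluster with associated set $T$, let $\psi(x)$ be the point of $T$ nearest to
  $Z(x)$, with ties broken by a fixed order on~$T$.  Let $\Scal'$ be the intersection of $\Scal$ with the union of the
  clusters.  Then $\psi$ is constant on each block of $\Scal'$, and
  \[
    \Eb\,[1-\mu(\Scal')]\le2\delta+2\sqrt E/\sigma\le4\delta.
  \]

  Fix $x$ in a cluster, and write $Z(x)=\phi(x)+\sigma g$.  Let $t\in T$ be nearest to~$\phi(x)$.  For
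  $t'\in T\setminus\{t\}$ let $u_{t'}$ be the unit vector in the direction of $t'-t$, and let $u_{t}=0$.  From
  $|Z(x)-\psi(x)|\le|Z(x)-t|$ we get $|\psi(x)-t|^{2}\le2\langle Z(x)-t,\psi(x)-t\rangle$, and therefore
  \[
    |\psi(x)-t|\le2|\phi(x)-t|+2\sigma\max_{t'\in T}\langle g,u_{t'}\rangle.
  \]
  A maximum of $|T|$ centred normal variables with variances at most one has expectation at most $\sqrt{2\ln|T|}$
  \cite[Section~2.5]{BLM}.  Since $\ln|T|\le\lambda$,
  \[
    \Eb|\psi(x)-\phi(x)|\le3|\phi(x)-t|+2\sqrt2\,\delta\le147\delta+6e(x).
  \]
  Taking expectations in Lemma~\ref{lem:rounding}, applied to $\Scal'$, gives
  $\Delta\le4\delta+294\delta+12\sqrt E\le310\delta$.  This is a contradiction.
\end{proof}

The weights need not be supported on~$\Rcal$.  This allows us to pass from random knockouts to worst-case knockouts.

\begin{cor}
  \label{cor:random}
  Knock out the inputs independently with probability $\rho>0$.  Let $\eta$ be the average of
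  $I(X_{0};X_{[n]\setminus R}\mid X_{R})$ over the random set $R$ of survivors.  Then, for $1\le r\le n$,
  \[
    \Delta_{n-r}^{4}\le10^{10}\,\rho^{-r}\eta\,\ln(1+\alpha\Delta_{n-r}),
  \]
  where $\alpha$ is the largest size of a code in $\Xin$ with minimum distance greater than~$r$.
\end{cor}
\begin{proof}
  Give each cylinder set with surviving set $R$ the weight $\rho^{-r}\Pr(R)$.  The cylinder sets that contain two given
  states at distance $j\le r$ have total weight $\rho^{j-r}\ge1$.  So these weights cover $\Rcal_{n-r}$, and
  $E=\rho^{-r}\eta$.
\end{proof}

No factor $\binom nr$ appears.  The factor $\rho^{-r}$ is needed: two equally likely states at distance $r$ with different
deterministic outputs have $\eta=\rho^{r}\ln2$ and $\Delta_{n-r}\ge1/4$.

\section{Subdivided hypercubes}
\label{sec:cubes}

We now construct systems with small exclusion dependence that are far from robust.  For $m,L\ge1$, let $\Gamma_{m,L}$ be the
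edge graph of the cube $[-1,1]^{m}$, with each of its $m2^{m-1}$ edges subdivided by $L$ equally spaced \emph{inner
vertices}.  The other vertices are the \emph{corners} $u\in\{-1,1\}^{m}$.  Assume that
\begin{equation}
  \label{eq:param}
  0<\delta\le\tfrac1{160},\qquad 2m\le d_{0},\qquad 4\delta L\le1.
\end{equation}
Label $2m$ of the output states by $(i,\pm)$, $i\in[m]$.  For $\xi\in[-1,1]^{m}$ define a distribution on these states by
\[
  P_{\xi}(i,\pm)=\frac{1\pm80\delta\xi_{i}}{2m}.
\]
If $\xi$ and $\xi'$ differ in one coordinate only, and there by $t$, then
\begin{equation}
  \label{eq:chi}
  D(P_{\xi}\|P_{\xi'})\le\sum\frac{(P_{\xi}-P_{\xi'})^{2}}{P_{\xi'}}\le\frac{4(80\delta t)^{2}}{3m}
  \le\frac{10^{4}\delta^{2}t^{2}}{m}.
\end{equation}

\begin{lemma}
  \label{lem:far}
  Assume~\eqref{eq:param}, and let $\Gamma_{m,L}$ be a subgraph of~$G$.  Let $\mu$ give mass $2\delta/(m2^{m-1})$ to each
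  inner vertex and share the remaining mass equally among the corners.  If $\kappa(u)=P_{u}$ for all corners $u$, then
  $\Delta(\mu\kappa)>\delta$.
\end{lemma}
\begin{proof}
  The corners have total mass $1-2\delta L\ge1/2$.  Suppose that $\mu'\kappa'$ is robust and that
  $\|\mu\kappa-\mu'\kappa'\|\le\delta$.  Then $\|\mu-\mu'\|\le\delta$.  With $\Scal$ the support of $\mu'$, it follows that
  \[
    \mu(\Xin\setminus\Scal)\le\delta\qquad\text{and}\qquad\sum_{x}\mu(x)\,\|\kappa(x)-\kappa'(x)\|\le2\delta.
  \]
  For a corner $u$ put $F_{i}(u)=1$ if $\kappa'(u)$ gives $(i,+)$ at least as much mass as $(i,-)$, and $F_{i}(u)=-1$
  otherwise.  Let $F=(F_{1},\dots,F_{m})$, and let $U$ be a uniformly random corner.  We bound the entropy of $F(U)$,
  measured in bits, from both sides.

  Each $i$ with $F_{i}(u)\ne u_{i}$ contributes at least $40\delta/m$ to $\|\kappa(u)-\kappa'(u)\|$.  Hence
  $\sum_{i}\Pr(F_{i}(U)\neq U_{i})\le m/10$.  Fano's inequality and the concavity of the binary entropy function $h_{2}$ give
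  $H(U\mid F(U))\le m\,h_{2}(1/10)<m/2$.  So $H(F(U))>m/2$.

  Call an edge of the cube \emph{cut} if $F$ differs at its ends.  By robustness, the corresponding path in $\Gamma_{m,L}$,
  ends included, has a vertex outside~$\Scal$.  An inner vertex $x$ lies on a fraction $\mu(x)/(2\delta)$ of the
  $m2^{m-1}$ paths.  A corner $x$ lies on a fraction $2^{1-m}\le4\mu(x)\le\mu(x)/(2\delta)$ of them.  So at most half of the
  edges are cut.  By the edge-isoperimetric inequality~\cite{Harper}, at least $|A|\log_{2}(2^{m}/|A|)$ edges of the cube
  leave any nonempty set $A$ of corners.  Summing over the fibres of $F$ counts each cut edge twice, and gives
  $2^{m}H(F(U))\le m2^{m-1}$.  This is a contradiction.
\end{proof}

\begin{ex}
  \label{ex:three}
  Let $x,y,z$ be an induced path in $G$, viewed as $\Gamma_{1,1}$, and let $w$ be supported on~$\Rcal$.  Take $\mu$ as in
  Lemma~\ref{lem:far}, with $\kappa(x)=\kappa(y)=P_{-1}$ and $\kappa(z)=P_{1}$.  Then $\Delta>\delta$.  No member of $\Rcal$
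  contains both $x$ and $z$, so only the cylinder sets that contain $y$ and $z$ contribute to~$E$.  Choosing $Q=P_{1}$
  in~\eqref{eq:E} and using~\eqref{eq:chi}, we find $E\le10^{5}\delta^{3}\sum_{C\ni y,z}w_{C}$.
\end{ex}

\begin{cor}
  \label{cor:exponent}
  Fix the alphabets and $\Rcal$, and use the unit weights.  If $G$ is a disjoint union of cliques, then $\Delta\le4\sqrt E$.
  Otherwise, the largest $\theta$ for which $\Delta=O(E^{\theta})$ holds uniformly in $p$ is $\theta=1/3$.
\end{cor}
\begin{proof}
  In the first case let $\psi(x)=\phi(x^{*})$, where $x^{*}$ is a fixed minimizer of $e$ in the clique of~$x$.  Then
  $|\phi-\psi|\le2e$ by Lemma~\ref{lem:ellipsoid}, and Lemma~\ref{lem:rounding} applies with $\Scal=\Xin$.  In the second
  case $G$ has an induced path on three vertices.  Now use Theorem~\ref{thm:main}, and let $\delta\to0$ in
  Example~\ref{ex:three}.
\end{proof}

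\section{$k$-robustness}
\label{sec:k}

From now on the inputs are binary, $1\le k<n$, and $r=n-k$ is the number of knockouts.  For $0<\delta\le1/160$ we study
\[
  \varepsilon_{k}(\delta)=\min\{E_{k}(p):\Delta_{k}(p)\ge\delta\}.
\]
Since $t^{4}/\ln(1+\alpha t)$ increases with $t$, Proposition~\ref{prop:first} and Theorem~\ref{thm:main} give
\begin{equation}
  \label{eq:lower}
  \varepsilon_{k}(\delta)\ge10^{-10}\,\frac{\delta^{4}}{\min\{d_{0},\ln(1+\alpha\delta)\}}.
\end{equation}

To reverse this inequality we have to place large graphs $\Gamma_{m,L}$ in~$G$.  Call a graph \emph{realizable} if its
vertices can be mapped to $\{0,1\}^{n}$ so that adjacent vertices have distance exactly $r$ and all other pairs of distinct
vertices have distance greater than~$r$.  Let $Q_{s}$ be the graph of the $s$-dimensional cube.  We use the snake-in-the-box
theorem~\cite{Evdokimov,AbbottKatchalski}: there is a constant $c_{0}\in(0,1]$ such that every $Q_{s}$ has an induced path
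with at least $c_{0}2^{s}$ vertices.  Put $K=32/c_{0}$.  Call a number $B\ge1$ \emph{feasible} if $\Gamma_{m,L}$ is
realizable for all $m\ge1$ and all odd $L\ge3$ with $K^{m}L\le B$.

\begin{lemma}
  \label{lem:feasible}
  There is an absolute constant $C$ such that, for every feasible $B$,
  \[
    \varepsilon_{k}(\delta)\le C\,\frac{\delta^{4}}{\min\{d_{0},\ln(1+B\delta)\}}.
  \]
\end{lemma}
\begin{proof}
  Let $x,y,z$ be the words that begin with exactly $0$, $1$ and $r+1$ ones, respectively, followed by zeros.  They form an
  induced path, and only one cylinder set with $|R|=k$ contains $y$ and~$z$.  By Example~\ref{ex:three},
  $\varepsilon_{k}(\delta)\le10^{5}\delta^{3}$.  This settles the case $B\le12K$, in which $\ln(1+B\delta)\le12K\delta$.

  Next, suppose that $\Gamma_{m,L}$ is realized and that~\eqref{eq:param} holds.  Take $\mu$ as in Lemma~\ref{lem:far}, and
  let $\kappa=P_{\xi}$ at the vertex with position $\xi\in[-1,1]^{m}$.  The graph has no triangles, so a cylinder set with
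  $|R|=k$ that contains more than one vertex contains exactly the two ends of an edge.  Each of the $m2^{m-1}(L+1)$ edges
  arises from exactly one such set.  If $xy$ is an edge and $y$ is an inner vertex, then this set contributes at most
  $\mu(y)D(\kappa(y)\|\kappa(x))$ to~$E_{k}$.  By Lemma~\ref{lem:far} and by~\eqref{eq:chi} with $t=2/(L+1)$,
  \[
    \varepsilon_{k}(\delta)\le\frac{10^{5}\delta^{3}}{mL}=\frac{10^{5}\delta^{4}}{mL\delta}.
  \]

  It remains to choose $m$ and $L$ when $B>12K$.  If $B\delta<K$, let $m=1$ and let $L$ be the largest odd number not
  exceeding $B/(4K)$.  Then $mL\delta\ge B\delta/(8K)\ge\ln(1+B\delta)/(8K)$.  If $B\delta\ge K$, let $L$ be the largest odd
  number not exceeding $1/(4\delta)$, and let $m=\min\{\lfloor d_{0}/2\rfloor,\lfloor\log_{K}(B\delta)\rfloor\}$.  Then
  $L\delta\ge1/8$ and $m\ge\frac14\min\{d_{0},\log_{K}(1+B\delta)\}$.  In both cases $L\ge3$ and $K^{m}L\le B$,
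  and~\eqref{eq:param} holds.
\end{proof}

\begin{lemma}
  \label{lem:snake}
  If $Q_{s}$ is realizable, then $2^{s}$ is feasible.
\end{lemma}
\begin{proof}
  Let $L=2l+1\ge3$ and $K^{m}L\le2^{s}$.  Then $c_{0}2^{s-3m}\ge L$, so $Q_{s-3m}$ has an induced path $v_{1},\dots,v_{l}$.
  Let $\ebf_{1},\dots,\ebf_{m}$ be the unit vectors of $\mathbb F_{2}^{m}$.  For $u\in\mathbb F_{2}^{m}$, $i\in[m]$ and
  $j\in[l]$ consider the following vertices of $Q_{s}$:
  \[
    (u,u,0,v_{1}),\qquad(u,u,\ebf_{i},v_{j}),\qquad(u+\ebf_{i},u,\ebf_{i},v_{l})\quad\text{with }u_{i}=0.
  \]
  The edges among them are as follows.  A word $(u,u,0,v_{1})$ is adjacent to the $m$ words $(u,u,\ebf_{i},v_{1})$.  Two words
  of the second kind are adjacent if they have the same $u$ and $i$ and consecutive~$j$.  A word of the third kind is adjacent
  to $(u,u,\ebf_{i},v_{l})$ and to $(u+\ebf_{i},u+\ebf_{i},\ebf_{i},v_{l})$.  All other pairs differ in at least two places.  So
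  $\Gamma_{m,L}$ is an induced subgraph of $Q_{s}$, with the words of the first kind as corners.
\end{proof}

For $k$ well above $n/2$ we realize large cubes by means of linear codes.

\begin{lemma}
  \label{lem:high}
  Let $0<\gamma<1/2$ and $k\ge(\frac12+\gamma)n$.  Then $Q_{s}$ is realizable for
  $s=\lfloor(1-h_{2}(\frac12-\gamma))\,n/2\rfloor$.
\end{lemma}
\begin{proof}
  This is clear if $r=1$ or $s=0$.  Otherwise put $d=r-1\ge1$.  A Hamming ball of radius $d$ in $\mathbb F_{2}^{n-s}$ has at
  most $2^{nh_{2}(1/2-\gamma)}\le2^{n-2s}$ points.  Choosing basis vectors greedily, we thus find a linear code of length
  $n-s$ and dimension $s$ with minimum distance at least~$d$.

  By an argument of Simonis~\cite{Simonis}, some such code is spanned by words of weight~$d$.  Indeed, choose the code so that
  these words span a subspace of the largest possible dimension.  Suppose that this subspace lies in a hyperplane $V$ of the
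  code.  Take a code word $v\notin V$ of least weight $d'>d$, and change $d'-d$ of its ones to zeros to obtain~$v'$.  All words
  of $v'+V$ have weight at least~$d$.  So $V$ and $v'$ span a code that contradicts our choice.

  Let $b_{1},\dots,b_{s}$ be a basis of words of weight $d$, and consider the linear map $u\mapsto(u,\sum_{i}u_{i}b_{i})$ from
  $\mathbb F_{2}^{s}$ to $\mathbb F_{2}^{n}$.  It sends unit vectors to words of weight $d+1=r$, and all other nonzero vectors
  to words of weight at least $d+2$.
\end{proof}

For $k\le\lceil n/2\rceil$ there is much less room.  Put $\beta=n/(n-2k+2)$.  The Plotkin bound~\cite{MacWilliamsSloane} says
that a binary code with minimum distance at least $d>n/2$ has at most $2d/(2d-n)$ words.  With $d=n-k+1$ this gives
\begin{equation}
  \label{eq:plotkin}
  \alpha\le2\beta\le2n.
\end{equation}

\begin{lemma}
  \label{lem:low}
  If $k\le\lceil n/2\rceil$, then $B=\min\{\beta,n^{1/3}\}$ is feasible.
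\end{lemma}
\begin{proof}
  Let $L$ be odd and $K^{m}L\le B$.  Then $\Gamma_{m,L}$ is bipartite and has at most $4^{m}L\le B/8$ vertices.  Choose a power
  of two $M\le B/4$ that is at least the number of vertices.  Since $r\ge n/4\ge2M$, we can write
  \[
    r=2M-2+tM+2a+b\qquad\text{with }t\ge0,\quad0\le a<M/2,\quad b\in\{0,1\}.
  \]
  We assign words to the vertices, using four groups of coordinates.
  \begin{itemize}
  \item For each edge, one coordinate is the indicator of its two ends.
  \item For each vertex $x$, there are $M+a-\deg x$ coordinates equal to the indicator of~$x$.
  \item There are $2t$ copies of the simplex code, which has $M$ words of length $M-1$ at mutual distance~$M/2$.  Distinct
    vertices receive distinct words.
  \item If $b=1$, one coordinate is the indicator of one side of the bipartition.
  \end{itemize}
  Adjacent vertices then have distance $r$, and all other pairs have distance at least $r+2-b>r$.  The number of coordinates
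  is at most
  \[
    2t(M-1)+2M^{2}\le2r-\frac{2r}{M}+2M^{2}\le n+\frac n\beta-\frac{n}{2M}+2M^{2}\le n,
  \]
  because $n/\beta$ and $2M^{2}$ are both at most $n/(4M)$.  Pad the words with zeros.
\end{proof}

\begin{thm}
  \label{thm:sharp}
  Let the inputs be binary, and let $1\le k<n$, $d_{0}\ge2$ and $0<\delta\le1/160$.  Then $\varepsilon_{k}(\delta)$ lies between
  two positive constant multiples of
  \[
    \frac{\delta^{4}}{\min\{d_{0},\,\ln(1+\alpha\delta)\}}
  \]
  in each of the following cases:
  \begin{enumerate}
  \item $k=n-1$.  Here $\alpha=2^{n-1}$.
  \item $k\ge(\frac12+\gamma)n$ and $\delta\ge2^{-cn}$, where $0<\gamma<\frac12$ and $c=(1-h_{2}(\frac12-\gamma))/8$.
  \item $k\le\lceil n/2\rceil$, and either $k\le(n-n^{2/3})/2$ or $\delta\ge n^{-1/4}$.
  \end{enumerate}
  The constants are absolute in cases (1) and (3), and depend only on $\gamma$ in case~(2).  The statement remains true if
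  $\ln(1+\alpha\delta)$ is replaced by $n$ in case (2), and by $\ln(1+\beta\delta)$ in case~(3).
\end{thm}
\begin{proof}
  We compare~\eqref{eq:lower} with Lemma~\ref{lem:feasible}.

  (1) Here $G=Q_{n}$ is realizable, so $B=2^{n}\ge\alpha$ is feasible by Lemma~\ref{lem:snake}.

  (2) By Lemmas~\ref{lem:snake} and~\ref{lem:high}, $B=2^{\lfloor4cn\rfloor}$ is feasible.  The assumptions on $\delta$ force
  $cn>1$, so $B\delta\ge2^{cn}$.  Thus $\ln(1+B\delta)\ge cn\ln2$, while $\ln(1+\alpha\delta)\le n$.

  (3) By~\eqref{eq:plotkin} we have $\ln(1+\alpha\delta)\le2\ln(1+\beta\delta)$.  If $\beta\le n^{1/3}$, then $B=\beta$ is
  feasible by Lemma~\ref{lem:low}, and we are done.  Otherwise $k>(n-n^{2/3})/2$, so $\delta\ge n^{-1/4}$.  Then $B=n^{1/3}$ is
  feasible, and $\ln(1+B\delta)\ge\frac1{12}\ln n\ge\frac1{12}\ln(1+\beta\delta)$.
\end{proof}

\begin{cor}
  \label{cor:transition}
  Fix $0<\gamma<1/2$, and consider systems with $n\to\infty$ binary inputs and arbitrary finite output alphabets.  Put
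  \[
    \tau_{n}=
    \begin{cases}
      1,&\text{if }1\le k\le(\frac12-\gamma)n,\\
      1/\ln n,&\text{if }k=\lceil n/2\rceil,\\
      1/n,&\text{if }(\frac12+\gamma)n\le k<n.
    \end{cases}
  \]
  If $E_{k}=o(\tau_{n})$, then $\Delta_{k}\to0$.  On the other hand, there are systems with $n$ output states for which
  $E_{k}=O(\tau_{n})$ and $\Delta_{k}\ge1/160$.
\end{cor}
\begin{proof}
  By~\eqref{eq:plotkin} and the trivial bound $\alpha\le2^{n}$, we have $\ln(1+\alpha)=O(1/\tau_{n})$.  So the first statement
  follows from Theorem~\ref{thm:main}.  The second follows from Theorem~\ref{thm:sharp} with $\delta=1/160$ and $d_{0}=n$.
\end{proof}

\begin{rem}
  Inequality~\eqref{eq:lower} holds for all $k$ and $\delta$, but we have shown it to be sharp only in the cases of
  Theorem~\ref{thm:sharp}.  These leave out the range in which $k-\lceil n/2\rceil$ is positive and $o(n)$.  They also leave
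  out the smallest values of $\delta$ when $(n-n^{2/3})/2<k<n-1$.  For such $\delta$ it would suffice to realize a path whose
  length is a fixed fraction of the size of an optimal code.
\end{rem}

\end{document}
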